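# On metric regularity and optimality conditions for stratified constraints and variational inequalities in general Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The calculus of Fréchet normals is usually confined to Asplund spaces. Gfrerer showed that this restriction is unnecessary for finite unions of generalized polyhedra. We prove that the approximate multiplier rule with Fréchet normals holds in every Banach space for every closed set which is a countable union of normally regular $F_\sigma$ sets, such as closed convex sets and smooth manifolds. For multifunctions with such graphs we obtain the neighborhood form of the Mordukhovich criterion with the exact modulus, and a sufficient condition for directional metric subregularity. Under directional subregularity we also derive first-order and second-order necessary optimality conditions in sequential form. We then determine the spaces in which polyhedrality can be dropped for variational inequalities. The multiplier rule holds for the graphs of the normal cone mappings of all closed convex subsets of $Y$ if and only if both $Y$ and $Y^*$ are Asplund. The same condition characterizes the validity of the regularity criterion for these graphs under convex side constraints.

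**Key words.** Metric regularity, Fréchet normals, stratification, variational inequalities, Asplund spaces, second-order optimality conditions

**AMS subject classification.** 49J53, 49K27, 90C48, 46B22

## 1 Introduction

This paper is concerned with the program

$$\text{minimize } f(x)\qquad\text{subject to}\qquad 0\in M(x):=F(x)+S(x). \tag{1}$$

Here $X$ and $Y$ are arbitrary real Banach spaces, $f:X\to\mathbb R$ and $F:X\to Y$ are smooth, and $S:X\rightrightarrows Y$ has closed graph. We ask for which $S$ the regularity of $M$ and the minimizers of (1) can be analyzed by means of the Fréchet normal cone $\hat N$. The following class of sets will play the main role.

**Definition 1.** Let $Z$ be a Banach space.

1. A set $P\subset Z$ is *normally regular* if its Fréchet normal cone and its Clarke normal cone coincide at every point of $P$.
2. A closed set $\Omega\subset Z$ is *stratified* if it is the union of countably many normally regular $F_\sigma$ sets, called strata.

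The strata may overlap and may have infinite dimension and codimension. No condition is imposed on how they fit together.

**Example 1.** By Lemma 2 below, the following sets are stratified.

1. A closed union of countably many closed convex sets. This covers generalized polyhedral sets, and also disjunctions of pointwise constraints in spaces of continuous or bounded functions.
2. A finite union of closed sets of the form $G^{-1}(C)$, where $G$ is of class $C^1$, $C$ is closed and convex, and $G(\cdot)-C$ is metrically subregular at every solution.
3. The bounded operators of rank at most $k$ between two Banach spaces. The operators of a fixed rank form a smooth manifold.
4. The linear combinations of at most $k$ Dirac measures, in the total variation norm. Those with exactly $j$ atoms coincide locally with a subspace.

**Example 2.** Let $C\subset Y$ be closed and convex. The variational inequality $0\in H(x,y)+N(y;C)$ says that $(y,-H(x,y))$ belongs to

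$$\operatorname{gph}N(\cdot\,;C)\subset Y\times Y^*.$$

If $C$ is generalized polyhedral, this graph is a finite union of generalized polyhedra [10, Example 2], and hence stratified. For a general $C$ the standard theory applies when $Y\times Y^*$ is Asplund. This excludes $Y=c_0$, although $c_0$ itself is Asplund.

Both regularity criteria and optimality conditions are derived from a multiplier rule. We name the sets which obey it after Ioffe's trustworthy spaces [13].

**Definition 2.** A closed set $\Omega\subset Z$ is *trustworthy at* $\bar z\in\Omega$ if the following holds. Let $\sigma:Z\to\mathbb R$ be continuous and sublinear with $\sigma(z-\bar z)\ge0$ for all $z\in\Omega$ near $\bar z$, and let $\varepsilon>0$. Then there are

$$z\in\Omega\cap B(\bar z,\varepsilon),\quad z^*\in\hat N(z;\Omega),\quad g\in\partial\sigma(0)\qquad\text{with}\qquad\|z^*+g\|\le\varepsilon.$$

The set is *trustworthy* if it is trustworthy at each of its points.

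Closed subsets of Asplund spaces are trustworthy [7], whereas the Fréchet calculus breaks down for some closed sets in every other space [8, 18]. For this reason the theory in [17], and the directional conditions of [9] and the recent paper [16], rest on Asplund or smoothness assumptions. In general Banach spaces one can work with the larger approximate normal cone of Ioffe [14]. One can also restrict attention to subsmooth data [1, 22], which excludes the corners produced by disjunctions.

Gfrerer [10] found another route. His Lemma 10 gives a multiplier rule for finite unions of generalized polyhedra in any Banach space, and he deduced from it regularity criteria and optimality conditions for (1). Related results on polyhedral variational inequalities are contained in [2, 12]. The proof of that lemma passes to a finite dimensional subspace, which is possible because only finitely many linear inequalities occur.

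Our aim is to find out how far this independence of the space extends. There are two main results.

* Every stratified set is trustworthy (Theorem 1). Trustworthiness is preserved by products with closed convex sets and with arbitrary closed subsets of Asplund spaces (Theorem 2).
* The sets $\operatorname{gph}N(\cdot\,;C)$ are trustworthy for all closed convex $C\subset Y$ if and only if $Y$ and $Y^*$ are Asplund (Theorem 6). For Banach lattices this means that $Y$ is reflexive.

Trustworthiness is exactly what the Mordukhovich criterion requires in the presence of convex side constraints (Theorem 5). Thus the first result extends the criterion to all stratified graphs. The second shows that, for variational inequalities over arbitrary convex sets, it extends to no space beyond the classical ones. These statements concern the neighborhood form of the criterion. We do not extend the second-order sufficient conditions for subregularity of [10], which depend on Hoffman's lemma.

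Section 2 contains preliminaries, and Section 3 treats stratified sets. Regularity properties are studied in Section 4 and variational inequalities in Section 5. Section 6 gives the optimality conditions.

We write $B(z,r)$ for a closed ball, $\mathscr B_Z$ and $\mathscr S_Z$ for the unit ball and sphere, and $\mathrm d(z,\Omega)$ for the distance to a set. Products carry the sum norm and their duals the maximum norm. The indicator function of $D$ is $\iota_D$, and $t^+=\max\{t,0\}$.

## 2 Metric regularity and preliminaries from generalized differentiation

The *Fréchet normal cone* $\hat N(z;\Omega)$ consists of all $z^*\in Z^*$ with $\langle z^*,z'-z\rangle\le o(\|z'-z\|)$ as $z'\to z$ in $\Omega$. For convex sets it is the usual normal cone $N(z;\Omega)$. The contingent cone is denoted by $T(z;\Omega)$. For $M:X\rightrightarrows Y$ we put

$$\hat D^*M(x,y)(y^*):=\{x^*\mid (x^*,-y^*)\in\hat N((x,y);\operatorname{gph}M)\}.$$

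The multifunction $M$ is *metrically regular* near $(\bar x,\bar y)\in\operatorname{gph}M$ with modulus $\kappa$ if

$$\mathrm d(x,M^{-1}(y))\le\kappa\,\mathrm d(y,M(x)) \tag{2}$$

for all $(x,y)$ near $(\bar x,\bar y)$. The infimum of these moduli is $\operatorname{reg}M(\bar x,\bar y)$. Following [9], $M$ is *metrically subregular in direction $u$* at $(\bar x,\bar y)$ if, for some $\kappa,\rho,\delta>0$, inequality (2) holds for $y=\bar y$ and all $x\in\bar x+V_{\rho,\delta}(u)$. Here

$$V_{\rho,\delta}(u):=\big\{x\in\rho\mathscr B_X\ \big|\ \big\|\,\|u\|x-\|x\|u\,\big\|\le\delta\|x\|\|u\|\big\}.$$

The case $u=0$ is ordinary metric subregularity.

For convex $\varphi$, the symbol $\partial_\varepsilon\varphi$ denotes the $\varepsilon$-subdifferential. If $\sigma$ is continuous and sublinear, then $\partial_\varepsilon\sigma(z)\subset\partial\sigma(0)$ for all $z$ and all $\varepsilon\ge0$. Besides Ekeland's variational principle we use the following known facts.

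**(F1)** (Brøndsted–Rockafellar, see [20].) If $h$ is proper, lower semicontinuous and convex and $v^*\in\partial_\eta h(v)$, then there is $(w,w^*)\in\operatorname{gph}\partial h$ with $\|w-v\|\le\sqrt\eta$ and $\|w^*-v^*\|\le\sqrt\eta$.

**(F2)** [4, Section 2.4] If a locally Lipschitz function attains a local minimum on $P$ at $z$, then the negative of one of its Clarke subgradients at $z$ is a Clarke normal to $P$ at $z$.

**(F3)** [17, Chapter 2] Let $W$ be Asplund. A Lipschitz function on $W$ has Fréchet subgradients at a dense set of points. If $A\subset W$ is closed and $a_1$ is a local minimizer of $\langle w^*,\cdot\rangle+\alpha\|\cdot-a_1\|$ on $A$, then for every $\varepsilon>0$ there are $a\in A\cap B(a_1,\varepsilon)$ and $a^*\in\hat N(a;A)$ with $\|a^*+w^*\|\le\alpha+\varepsilon$.

**(F4)** [20] A Banach space is Asplund if and only if each of its separable subspaces has a separable dual.

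**Lemma 1.** *Let $\Omega$ be trustworthy at $\bar z$, let $\varphi:Z\to\mathbb R$ be convex and continuous, and let $\alpha\ge0$. Assume that $\bar z$ is a local minimizer of $\varphi+\alpha\|\cdot-\bar z\|$ on $\Omega$. Then for every $\varepsilon>0$ there are $z\in\Omega\cap B(\bar z,\varepsilon)$, $z^*\in\hat N(z;\Omega)$ and $g\in\partial_\varepsilon\varphi(\bar z)$ with $\|z^*+g\|\le\alpha+\varepsilon$.*

*Proof.* The set $\partial_\varepsilon\varphi(\bar z)+\alpha\mathscr B_{Z^*}$ is convex and weak\* compact. Let $\sigma$ be its support function. Since $\varphi$ is locally Lipschitz, $\emptyset\ne\partial\varphi(z)\subset\partial_\varepsilon\varphi(\bar z)$ for $z$ near $\bar z$. Hence

$$\sigma(z-\bar z)\ge\varphi(z)-\varphi(\bar z)+\alpha\|z-\bar z\|$$

for such $z$, and Definition 2 applies. □

**Lemma 2.** *Convex sets are normally regular, and so are finite products of normally regular sets. Further, let $U\subset Z$ be open, let $G:U\to W$ be of class $C^1$, and let $C\subset W$ be closed and convex. If $G(\cdot)-C$ is metrically subregular at $(z,0)$ for every $z\in P:=G^{-1}(C)$, then $P$ is a normally regular $F_\sigma$ set.*

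*Proof.* Both normal cones reduce to that of convex analysis on convex sets, and both commute with products. This proves the first sentence.

The set $P$ is relatively closed in $U$, hence $F_\sigma$. Let $z\in P$ and write $\mathrm d_P,\mathrm d_C$ for the distance functions. Replacing the base points in the difference quotients by almost nearest points of $P$, we obtain for the Clarke derivative

$$\mathrm d_P^\circ(z;v)\le\limsup_{P\ni z'\to z,\ t\downarrow0}t^{-1}\mathrm d_P(z'+tv)\le\kappa\,(\mathrm d_C\circ G)^\circ(z;v),$$

where $\kappa$ is a modulus of subregularity. By the chain rule, the Clarke subdifferential $\partial\mathrm d_P(z)$ is contained in $\nabla G(z)^*N(G(z);C)\subset\hat N(z;P)$.

The inclusion $\hat N(z;P)\cap\mathscr B_{Z^*}\subset\partial\mathrm d_P(z)$ always holds, so these two sets are equal. By the Krein–Šmulian theorem, $\hat N(z;P)$ is weak\* closed. It therefore equals the weak\* closed cone generated by $\partial\mathrm d_P(z)$, which is the Clarke normal cone. □

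In particular, finite products of stratified sets are stratified.

## 3 Stratified sets

The obstacle to a multiplier rule is that a normal to one stratum need not be normal to the union. We overcome it by applying Baire's theorem to the set of almost minimal points. The ordering by a cone which appears in the proof goes back to Bishop and Phelps, see [19].

**Theorem 1.** *Every stratified subset $\Omega$ of a Banach space is trustworthy. Moreover, the point $z=z_0$ and the normal $z^*$ in Definition 2 can be chosen such that, for some stratum $P\ni z_0$ and some $\mu>0$,*

$$\langle z^*,z-z_0\rangle\le-\mu\,\mathrm d(z,P)+o(\|z-z_0\|)\qquad\text{as }z\to z_0\text{ in }\Omega. \tag{3}$$

*If $P$ is convex, the remainder term can be omitted.*

*Proof.* Let $\bar z$, $\sigma$ and $\varepsilon$ be as in Definition 2, and put $\sigma_\alpha:=\sigma+\alpha\|\cdot\|$. Let $\mathscr E$ be the set of all $z\in\Omega$ with $\|z-\bar z\|<\varepsilon$ for which there is $\alpha\in[0,\varepsilon)$ such that

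$$\sigma_\alpha(z'-z)\ge0\qquad\text{for all }z'\in\Omega\text{ near }z.$$

Then $\bar z\in\mathscr E$. The closure of $\mathscr E$ is complete, and it is covered by countably many closed sets, each contained in a stratum. By Baire's theorem there are an open set $U$ and a stratum $P$ with

$$\emptyset\ne\mathscr E\cap U\subset P.$$

Fix $z_0\in\mathscr E\cap U$. Choose $\alpha<\varepsilon$ and $r>0$ such that $B(z_0,r)\subset U\cap\operatorname{int}B(\bar z,\vare)$ and $\sigma_\alpha(\cdot-z_0)\ge0$ on $\Omega\cap B(z_0,r)$. Let $\alpha<\gamma<\varepsilon$, put $\mu:=\gamma-\alpha$, and let $L$ be a Lipschitz constant of $\sigma_\alpha$.

We claim that for every $z\in\Omega$ sufficiently close to $z_0$ there is $c\in P$ with

$$\sigma_\gamma(c-z)\le0,\qquad\|c-z\|\le L\mu^{-1}\|z-z_0\|. \tag{4}$$

Consider the closed bounded set

$$A:=\{c\in\Omega\cap B(z_0,r)\mid\sigma_\gamma(c-z)\le0\},$$

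which contains $z$. For $c\in A$, subadditivity gives

$$0\le\sigma_\alpha(c-z_0)\le\sigma_\alpha(c-z)+\sigma_\alpha(z-z_0)\le-\mu\|c-z\|+L\|z-z_0\|.$$

Thus every $c\in A$ satisfies (4), and $A\subset\operatorname{int}B(z_0,r)$ when $z$ is close to $z_0$.

Take any $g_0\in\partial\sigma(0)$. Ekeland's principle provides $c\in A$ such that

$$\langle g_0,c'-c\rangle+\gamma\|c'-c\|\ge0\qquad\text{for all }c'\in A.$$

Suppose that $\sigma_\gamma(c'-c)<0$ for some $c'\in\Omega\cap B(z_0,r)$. Then $c'\in A$ by subadditivity, and the last inequality is violated because $g_0\le\sigma$. Hence no such $c'$ exists, and $c\in\mathscr E\cap U\subset P$. The claim is proved.

The point $z_0$ is a local minimizer of $\sigma_\alpha(\cdot-z_0)$ on $P$. By (F2) and normal regularity there is $z^*\in\hat N(z_0;P)$ with

$$-z^*\in\partial\sigma_\alpha(0)=\partial\sigma(0)+\alpha\mathscr B_{Z^*}.$$

For $z$ and $c$ as in (4) we have $\langle z^*,z-c\rangle\le\sigma_\alpha(c-z)\le-\mu\|c-z\|$. Therefore

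$$\langle z^*,z-z_0\rangle\le-\mu\,\mathrm d(z,P)+\langle z^*,c-z_0\rangle.$$

Since $c\in P$ and $\|c-z_0\|\le(1+L/\mu)\|z-z_0\|$, the last term is at most $o(\|z-z_0\|)$. It is nonpositive if $P$ is convex. This proves (3), and in particular $z^*\in\hat N(z_0;\Omega)$. □

For closed countable unions of closed convex sets, the point $z_0$ is thus a genuine local maximizer of the linear functional $z^*$. The sharp growth away from $P$ in (3) is familiar from the finite dimensional theory of identifiable sets [6].

The next theorem allows us to combine stratified sets with the classical setting. For $Z=\{0\}$ its second part is the known result for Asplund spaces.

**Theorem 2.** *Let $\Omega\subset Z$ be trustworthy.*

1. *If $Q$ is a closed convex subset of a Banach space $W$, then $\Omega\times Q$ is trustworthy.*
2. *If $A$ is a closed subset of an Asplund space $W$, then $\Omega\times A$ is trustworthy.*
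3. *Trustworthiness at a point is invariant under local $C^1$ diffeomorphisms.*

*Proof.* In the first two parts we may take the origin as reference point. Let $\sigma$ be continuous and sublinear on $Z\times W$ and nonnegative on the product near the origin.

1\. Choose $r>0$ with $\sigma\ge0$ on $(\Omega\cap r\mathscr B_Z)\times Q_r$, where $Q_r:=Q\cap r\mathscr B_W$. The function $\varphi(z):=\inf_{q\in Q_r}\sigma(z,q)$ is convex and Lipschitz. It vanishes at $0$ and is nonnegative on $\Omega\cap r\mathscr B_Z$.

For $0<\delta<r^2$, Lemma 1 gives $z\in\Omega\cap\delta\mathscr B_Z$, $z^*\in\hat N(z;\Omega)$ and $g\in\partial_\delta\varphi(0)$ with $\|z^*+g\|\le\delta$. Then

$$\sigma(z',q)-\langle g,z'\rangle\ge-\delta\qquad\text{on }Z\times Q_r.$$

Ekeland's principle, started at the origin, and the convex sum rule yield $q\in Q\cap\sqrt\delta\,\mathscr B_W$, $q^*\in N(q;Q)$ and $\tilde g\in\partial\sigma(0)$ with $\|\tilde g+(-g,q^*)\|\le\sqrt\delta$. Hence $\|\tilde g+(z^*,q^*)\|\le\sqrt\delta+\delta$, and $\delta$ can be arbitrarily small.

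2\. Let $0<r\le\varepsilon$ be such that $\sigma\ge0$ on $D:=(\Omega\times A)\cap B(0,r)$. Put $\tau:=\sigma+\varepsilon\|\cdot\|$ and

$$v(w):=\inf_{(z,a)\in D}\tau(z,a+w).$$

The function $v$ is Lipschitz and $v(0)=0$. Since $\tau\ge\varepsilon\|\cdot\|$ on $D$, for small $w$ the infimum is approached by points with $\|(z,a)\|<r/2$. By (F3) there are such a small $w_0$, a functional $w^*$ and $\rho>0$ with

$$v(w_0+w)\ge v(w_0)+\langle w^*,w\rangle-\varepsilon\|w\|\qquad\text{for }\|w\|\le\rho.$$

Consequently the function

$$\Theta(z,a,w):=\tau(z,a+w_0+w)-\langle w^*,w\rangle+\varepsilon\|w\|$$

has infimum $v(w_0)$ on $D\times\rho\mathscr B_W$. This infimum is approached with $w=0$ and $\|(z,a)\|<r/2$. By Ekeland's principle, some point $(z_1,a_1,w_1)$ with $\|(z_1,a_1)\|<r$ locally minimizes $\Theta+\varepsilon\|\cdot-(z_1,a_1,w_1)\|$ on $\Omega\times A\times W$.

First keep $z$ and $a+w$ fixed. Then $a_1$ is a local minimizer of $\langle w^*,\cdot\rangle+3\varepsilon\|\cdot-a_1\|$ on $A$. By (F3) there are $a\in A\cap B(a_1,\varepsilon)$ and $a^*\in\hat N(a;A)$ with $\|a^*+w^*\|\le4\varepsilon$.

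Next keep $a=a_1$ fixed. By subadditivity,

$$\sigma(z-z_1,w-w_1)-\langle w^*,w-w_1\rangle+3\varepsilon\|(z-z_1,w-w_1)\|\ge0$$

for $(z,w)\in\Omega\times W$ near $(z_1,w_1)$. Part 1 with $Q=W$ gives $z\in\Omega\cap B(z_1,\varepsilon)$, $z^*\in\hat N(z;\Omega)$ and $g\in\partial\sigma(0)$ with $\|(z^*,-w^*)+g\|\le4\varepsilon$. Thus $\|(z^*,a^*)+g\|\le8\varepsilon$ and $\|(z,a)\|\le3\varepsilon$.

3\. Let $\Psi$ map $\Omega$ locally onto $\Omega'$, and let $\sigma(\cdot-\Psi(\bar z))\ge0$ on $\Omega'$ near $\Psi(\bar z)$. For every $\alpha>0$, the point $\bar z$ is a local minimizer of $\sigma(\nabla\Psi(\bar z)(\cdot-\bar z))+\alpha\|\cdot-\bar z\|$ on $\Omega$. Now use Lemma 1, the identity $\hat N(z;\Omega)=\nabla\Psi(z)^*\hat N(\Psi(z);\Omega')$ and the continuity of $\nabla\Psi$. □

Countability cannot be omitted from Theorem 1, even for complementarity constraints.

**Example 3.** Let $\Omega:=\{(a,b)\in\ell^1_+\times\ell^1_+\mid a_ib_i=0\text{ for all }i\}$. This is a closed union of uncountably many closed convex cones. The function

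$$\sigma(a,b):=\|a-b\|-\sum_i(a_i+b_i)$$

vanishes on $\Omega$. Every $(g,g')\in\partial\sigma(0)$ satisfies $g_i+g_i'=-2$ for all $i$.

Let $(a^*,b^*)$ be a Fréchet normal at any point $(a,b)\in\Omega$. Replace the pair $(a_i,b_i)$ by $(t,0)$ or by $(0,t)$, and let first $i\to\infty$ and then $t\downarrow0$. This shows that $\limsup_i a_i^*\le0$ and $\limsup_ib_i^*\le0$. Hence $\|(a^*,b^*)+(g,g')\|\ge1$, and $\Omega$ is not trustworthy.

## 4 Characterizations of regularity properties

For $M:X\rightrightarrows Y$ and $(\bar x,\bar y)\in\operatorname{gph}M$ define

$$\hat c(M;\bar x,\bar y):=\sup_{\rho>0}\ \inf\big\{\|x^*\|\ \big|\ x^*\in\hat D^*M(x,y)(y^*),\ y^*\in\mathscr S_{Y^*},\ (x,y)\in B((\bar x,\bar y),\rho)\big\},$$

with $\inf\emptyset=\infty$. The neighborhood form of the Mordukhovich criterion asserts that $\hat c>0$ characterizes metric regularity. For Asplund spaces see [17, Section 4.1].

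By Theorems 1 and 2, the results below apply to $M=F+S$ whenever $F$ is of class $C^1$ and $\operatorname{gph}S$ is stratified. Once the multiplier rule is available, the arguments follow those of [9, 17].

**Lemma 3.** *Let $\operatorname{gph}M$ be trustworthy, and let $(x,y)\in\operatorname{gph}M$, $v\in Y$ and $\kappa>0$ satisfy $\kappa\|y-v\|<\mathrm d(x,M^{-1}(v))$. Then for every $\eta>0$ there are $(x',y')\in\operatorname{gph}M$, $y^*\in\mathscr S_{Y^*}$ and $x^*\in\hat D^*M(x',y')(y^*)$ such that*

$$\|x'-x\|\le\kappa\|y-v\|+\eta,\qquad0<\|y'-v\|\le\|y-v\|+\eta,$$

$$\|x^*\|\le\kappa^{-1}+\eta,\qquad\langle y^*,y'-v\rangle\ge(1-\eta)\|y'-v\|.$$

*Proof.* Let $\delta>0$. Apply Ekeland's principle to $(x',y')\mapsto\|y'-v\|$ on $\operatorname{gph}M$, using the norm $\kappa^{-1}\|x'\|+\delta\|y'\|$. We obtain $(\tilde x,\tilde y)\in\operatorname{gph}M$ with

$$\|\tilde y-v\|+\kappa^{-1}\|\tilde x-x\|\le\|y-v\|$$

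which minimizes $\varphi+\delta\|\cdot-(\tilde x,\tilde y)\|$ on $\operatorname{gph}M$, where $\varphi(x',y'):=\|y'-v\|+\kappa^{-1}\|x'-\tilde x\|$. The assumption excludes $\tilde y=v$.

Use Lemma 1 with $\varepsilon:=\delta\min\{1,\|\tilde y-v\|\}$. It gives a point $(x',y')\in B((\tilde x,\tilde y),\varepsilon)$ and a Fréchet normal $(x^*,-y^*)$ there, at distance at most $2\delta$ from some $-(g_x,g_y)$ with

$$\|g_x\|\le\kappa^{-1},\qquad\|g_y\|\le1,\qquad\langle g_y,\tilde y-v\rangle\ge(1-\delta)\|\tilde y-v\|.$$

Dividing the normal by $\|y^*\|$ and taking $\delta$ small proves the assertion. □

**Theorem 3.** *Let $X,Y$ be Banach spaces and let $M:X\rightrightarrows Y$ have a trustworthy graph, for instance a stratified one. Then for every $(\bar x,\bar y)\in\operatorname{gph}M$,*

$$\operatorname{reg}M(\bar x,\bar y)=1/\hat c(M;\bar x,\bar y). \tag{5}$$

*Proof.* Let $M$ be regular with modulus $\kappa$, let $\kappa'>\kappa$, and let $x^*\in\hat D^*M(x,y)(y^*)$ with $(x,y)$ near $(\bar x,\bar y)$. Every $y'$ near $y$ has a preimage $x'$ with $\|x'-x\|\le\kappa'\|y'-y\|$. Inserting these points into the definition of a Fréchet normal gives $\|y^*\|\le\kappa'\|x^*\|$. Hence $\hat c\ge1/\kappa$.

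Now suppose that $M$ is not regular with modulus $\kappa$. Then there are $(x_k,v_k)\to(\bar x,\bar y)$ and $y_k\in M(x_k)$ with

$$\kappa\|y_k-v_k\|<\mathrm d(x_k,M^{-1}(v_k)).$$

We may assume that $y_k\to\bar y$. Indeed, this is automatic if $\mathrm d(\bar x,M^{-1}(v_k))\le\kappa\|\bar y-v_k\|$ for all large $k$. Otherwise we pass to a subsequence and replace $(x_k,y_k)$ by $(\bar x,\bar y)$. Lemma 3 now yields $\hat c\le1/\kappa$. □

If $\dim Y<\infty$, compactness of $\mathscr S_{Y^*}$ turns (5) into a pointbased criterion. In that case $M$ is metrically regular if and only if its strong coderivative $D_S^*M(\bar x,\bar y)$, in the sense of [10, Definition 6], has trivial kernel.

**Theorem 4.** *Let $\operatorname{gph}M$ be trustworthy, $(\bar x,\bar y)\in\operatorname{gph}M$ and $u\ne0$. Assume that there are no sequences $t_k\downarrow0$, $u_k\to u$, $0\ne v_k\to0$, $y_k^*\in\mathscr S_{Y^*}$ and $x_k^*\to0$ satisfying*

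$$x_k^*\in\hat D^*M(\bar x+t_ku_k,\bar y+t_kv_k)(y_k^*),\qquad\langle y_k^*,v_k\rangle/\|v_k\|\to1.$$

*Then $M$ is metrically subregular in direction $u$ at $(\bar x,\bar y)$.*

*Proof.* We may assume that $\|u\|=1$. If subregularity fails, there are $x_k\in\bar x+V_{1/k,1/k}(u)$ and $y_k\in M(x_k)$ with

$$k^2\|y_k-\bar y\|<\mathrm d(x_k,M^{-1}(\bar y))\le\|x_k-\bar x\|=:t_k.$$

Lemma 3 with $v=\bar y$, $\kappa=k$ and $\eta=t_k/k$ produces the excluded sequences. □

The next result shows that Definition 2 asks for no more than the criterion needs.

**Theorem 5.** *For a closed set $\Omega$ in a Banach space $Z$ the following statements are equivalent.*

1. *$\Omega$ is trustworthy.*
2. *For all Banach spaces $X,W$, all $C^1$ mappings $F:X\to Z\times W$ and all closed convex $Q\subset W$, formula (5) holds for $M(x):=F(x)-\Omega\times Q$ at every point of its graph.*
3. *For every closed convex $Q\subset Z$, the multifunction $M(z):=(z-\Omega)\times(z-Q)$ is metrically regular near every point of its graph at which $\hat c>0$.*

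*Proof.* In statement 2, the graph of $M$ is a diffeomorphic image of $X\times\Omega\times Q$. So 1 implies 2 by Theorems 2 and 3. Statement 3 follows from 2 with $F(z)=(z,z)$.

Assume that 1 fails for some $\bar z$, $\sigma$ and $\varepsilon$. Since $0$ is always a Fréchet normal, $0\notin\partial\sigma(0)$, and there is $d$ with $\sigma(d)<0$. Put $Q:=\bar z+\{\sigma\le0\}$. Every normal to $Q$ has the form $\lambda g$ with $\lambda\ge0$ and $g\in\partial\sigma(0)$.

The relation $x^*\in\hat D^*M(z,(z-\omega,z-q))(w_1^*,w_2^*)$ means that

$$x^*=w_1^*+w_2^*,\qquad w_1^*\in\hat N(\omega;\Omega),\qquad w_2^*=\lambda g\in N(q;Q).$$

For $\omega\in B(\bar z,\varepsilon)$ this forces $\|x^*\|\ge\lambda\varepsilon\ge\varepsilon\|w_2^*\|/L$, where $L$ is a Lipschitz constant of $\sigma$. Also $\|w_1^*\|\le\|x^*\|+\|w_2^*\|$. Thus $\hat c(M;\bar z,0)>0$.

If $M$ were regular near $(\bar z,0)$, then for small $t>0$ there would be $z\in\Omega$ near $\bar z$ with $z-td\in Q$. This gives $\sigma(z-\bar z)\le t\sigma(d)<0$, a contradiction. So 3 fails. □

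## 5 Variational inequalities

The classical counterexamples in non-Asplund spaces use a convex function which is nowhere Fréchet differentiable. This idea does not apply directly to Example 2, because every convex function $h$ is differentiable along the graph of its subdifferential:

$$0\le h(w)-h(v)-\langle v^*,w-v\rangle\le\|w^*-v^*\|\,\|w-v\|\qquad\text{for }v^*\in\partial h(v),\ w^*\in\partial h(w).$$

We shall construct a convex function whose subdifferential graph branches on arbitrarily small scales at every point of a relatively open set.

Let $Y_0$ be a Banach space. We treat two cases together:

$$\text{(I)}\ \ (E,E')=(Y_0,Y_0^*),\qquad\qquad\text{(II)}\ \ (E,E')=(Y_0^*,Y_0).$$

In both cases $E'\subset E^*$. The topology on $E$ induced by $E'$ is called the $E'$-topology.

Let $\mathscr T$ be the countable tree of all finite sequences $((r_1,j_1),\dots,(r_n,j_n))$ with rational $0\le r_1\le\dots\le r_n$ and $j_i\in\mathbb N$. We write $\alpha\preceq\beta$ if $\beta$ extends $\alpha$, and $\alpha^-$ for the parent of $\alpha$. The *label* $r(\alpha)$ is the last entry $r_n$. The root $o$ has label $0$. Labels do not decrease along branches, and each node $\beta$ has infinitely many children with any given rational label $r\ge r(\beta)$.

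The following lemma is an exact variant of Stegall's construction [21].

**Lemma 4.** *If $E$ is not Asplund, there are $e_\alpha\in E$ and $p_\beta\in E'$ $(\alpha,\beta\in\mathscr T)$ with $\|e_\alpha\|\le8$, $\|p_\beta\|\le4$ and*

$$\langle p_\beta,e_\alpha\rangle=\begin{cases}1&\text{if }\alpha\preceq\beta,\\0&\text{otherwise.}\end{cases}$$

*Proof.* By (F4), $E$ has a separable subspace $E_0$ with nonseparable dual. Riesz's lemma gives an uncountable set $\Delta\subset\mathscr B_{E_0^*}$ whose points have mutual distances at least $1/2$. The weak\* topology of this ball is second countable. After deleting countably many points, we may therefore assume that every nonempty relatively weak\* open subset of $\Delta$ is infinite.

Let $O$ be such a subset and let $H\subset E_0^*$ be finite dimensional. By compactness of bounded sets in $H$, some $\phi\in O$ satisfies $\mathrm d(\phi,H)>1/8$. Hence there is $e\in E_0$ annihilating $H$ with $\|e\|\le8$ and $\langle\phi,e\rangle=1$.

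Enumerate $\mathscr T$ as $\alpha_0,\alpha_1,\dots$, with parents before children. Put $\chi_{ij}=1$ if $\alpha_i\preceq\alpha_j$, and $\chi_{ij}=0$ otherwise. We construct $e_n\in E_0$, $p_n\in E'$ and $\phi_n\in\Delta$ with the required bounds such that

$$\langle p_j,e_i\rangle=\chi_{ij},\qquad|\langle\phi_j,e_i\rangle-\chi_{ij}|<2^{-i-3}. \tag{6}$$

Suppose that this has been done for all indices less than $n$. The set

$$O:=\{\phi\in\Delta\mid|\langle\phi,e_i\rangle-\chi_{in}|<2^{-i-3}\text{ for }i<n\}$$

is relatively open. It equals $\Delta$ if $n=0$, and otherwise it contains $\phi_m$, where $\alpha_m=\alpha_n^-$. Let $H$ be spanned by the $\phi_j$ and the restrictions of the $p_j$ to $E_0$, for $j<n$. Choose $\phi_n\in O$ and $e_n$ as in the preceding paragraph.

By the Hahn–Banach theorem, followed in case (II) by Helly's lemma, there is $\tilde p\in E'$ with $\|\tilde p\|\le2$ which agrees with $\phi_n$ on $e_0,\dots,e_n$. Put $q_0:=p_0$ if $n\ge1$. For $0<i<n$ put $q_i:=p_i-p_m$, where now $\alpha_m=\alpha_i^-$. Then $\|q_i\|\le8$, and for $l\le n$ we have $\langle q_i,e_l\rangle=1$ if $l=i$ and $\langle q_i,e_l\rangle=0$ otherwise. The functional

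$$p_n:=\tilde p-\sum_{i<n}\big(\langle\phi_n,e_i\rangle-\chi_{in}\big)q_i$$

has norm at most $2+8/4=4$, and (6) now holds for all $i,j\le n$. □

Fix these families. For $\tau\in[0,\infty]$ put

$$s_\tau(x):=\sup\{\langle p_\beta,x\rangle\mid r(\beta)\le\tau\}.$$

These functions are sublinear, Lipschitz with constant $4$, and nondecreasing in $\tau$. They satisfy $s_\tau(x+te_o)=s_\tau(x)+t$ for all real $t$. For an interval $I\subset[0,\infty)$ let

$$\Phi_I(x):=\int_I(s_\tau(x)-\tau)^+\,d\tau.$$

The function $\Phi_I$ is finite, convex and continuous. It is also lower semicontinuous in the $E'$-topology, being the supremum of the sums $\sum_i(\tau_{i+1}-\tau_i)(s_{\tau_i}(x)-\tau_{i+1})^+$ over finite increasing sequences in $I$.

In case (I) let $D$ be the closed linear span of the $e_\alpha$. In case (II) let

$$D:=\{x\in E\mid\langle p_\alpha-p_{\alpha^-},x\rangle\ge0\text{ for all }\alpha\ne o\}.$$

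In both cases $D$ is an $E'$-closed convex cone containing $-e_o$ and all $e_\alpha$. If $\alpha_1,\alpha_2,\dots$ are distinct children of $\beta$, then

$$\liminf_{j\to\infty}\langle p_{\alpha_j},x\rangle\ge\langle p_\beta,x\rangle\qquad\text{for }x\in D. \tag{10}$$

In case (II) this is immediate. In case (I) it holds because the bounded sequence $p_{\alpha_j}-p_\beta$ eventually vanishes on each $e_\alpha$. Finally, define

$$\Phi:=\Phi_{[0,\infty)}+\iota_D,\qquad\Gamma:=\{(x,p)\in E\times E'\mid p\in\partial\Phi(x)\},$$

$$\sigma(x,p):=s_\infty(x)-\langle p,e_o\rangle,\qquad\bar z:=(e_o,p_o).$$

In case (I), $\Gamma=\operatorname{gph}\partial h$ with $h=\Phi$. In case (II), $\Phi$ is the conjugate of a proper lower semicontinuous convex function $h$ on $Y_0$, and $\Gamma$ is $\operatorname{gph}\partial h$ with the coordinates interchanged. So (F1) applies to $\Gamma$ in both cases.

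**Lemma 5.** *We have $\bar z\in\Gamma$. Let $z=(x,p)\in\Gamma$ with $\|x-e_o\|\le1/8$. Then $\sigma(z-\bar z)\ge0$. Moreover, for every $g\in\partial\sigma(0)$ there are points $z'\in\Gamma\setminus\{z\}$ arbitrarily close to $z$ with*

$$\langle g,z'-z\rangle\le-c\,\|z'-z\|,\qquad c:=1/148.$$

*Proof.* We have $\Phi(x)\ge\int_0^1(\langle p_o,x\rangle-\tau)\,d\tau$ for all $x$, with equality at $e_o$. Hence $\bar z\in\Gamma$.

Now let $z$ be as stated, so that $1/2\le s_\tau(x)\le3/2$ for all $\tau$. For $t>0$,

$$\Phi(x+te_o)-\Phi(x)\le t\,(s_\infty(x)+t).$$

Thus $\langle p,e_o\rangle\le s_\infty(x)$, which is the inequality $\sigma(z-\bar z)\ge0$.

Write $g=(\phi,-e_o)$ with $\phi\in\partial s_\infty(0)$, and note that $\|g\|\le8$. Fix $\theta>0$.

*Step 1: splitting $\Phi$.* The function $m(\tau):=\inf_{\tau'>\tau}s_{\tau'}(x)$ is bounded and upper semicontinuous, and $m(\tau)\ge s_\tau(x)$. Let $\tau_0$ be the largest $\tau\ge0$ with $m(\tau)\ge\tau$. For every $r>\tau_0$ we then have

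$$\gamma(r):=\min_{\tau\ge r}(\tau-m(\tau))>0.$$

Choose $0<\delta\le\theta$ with $2\delta\le\gamma(\tau_0+\theta)$, and a rational $r\in(\tau_0,\tau_0+\delta/8)$. Put

$$\Phi_1:=\Phi_{[0,r)}+\iota_D,\qquad\Phi_2:=\Phi_{[r,\infty)},\qquad\eta:=2^{-17}\delta^2.$$

Since $\gamma(r)>0$, the function $\Phi_2$ vanishes near $x$. Therefore $p\in\partial\Phi_1(x)$.

*Step 2: choosing a branch.* Because $s_r(x)\ge m(\tau_0)\ge\tau_0$, there is $\beta$ with $r(\beta)\le r$ and $\langle p_\beta,x\rangle>\tau_0-\delta/8$. Let $\alpha_1,\alpha_2,\dots$ be the children of $\beta$ with label $r$. Every $p_{\beta'}$ with $r(\beta')<r$ vanishes on $e_{\alpha_j}$. Hence

$$\Phi_1(x+\delta e_{\alpha_j})=\Phi_1(x). \tag{11}$$

Next, $\langle p,e_{\alpha_j}\rangle\to0$. In case (I), $\Phi_1$ is constant on the line $x+\mathbb Re_{\alpha_j}$, so these numbers vanish. In case (II), $\Phi$ is invariant under translation by any element of $Y_0^*$ that annihilates all $p_{\beta'}$. So $p$ lies in the closed linear span of the $p_{\beta'}$, and each $p_{\beta'}$ is nonzero on at most one $e_{\alpha_j}$.

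For every nonempty finite index set $J$ we also have

$$\sum_{j\in J}\langle\phi,e_{\alpha_j}\rangle\le s_\infty\Big(\sum_{j\in J}e_{\alpha_j}\Big)=1.$$

Thus $\langle\phi,e_{\alpha_j}\rangle\le1/8$ for all but finitely many $j$. Together with (10) and (11), this shows that we can choose $\alpha=\alpha_j$ such that, with $\hat x:=x+\delta e_\alpha$,

$$p\in\partial_\eta\Phi_1(\hat x),\qquad\langle p_\alpha,x\rangle>\tau_0-\delta/8,\qquad\langle\phi,e_\alpha\rangle\le1/8.$$

*Step 3: the change of the subgradient.* The function $\Phi_2$ is the supremum of its $E'$-continuous affine minorants. Hence there is $q\in E'\cap\partial_\eta\Phi_2(\hat x)$. Put $\mu:=\langle q,e_o\rangle$. We claim that

$$\|q\|\le4\mu,\qquad\delta/4\le\mu\le2\theta. \tag{12}$$

For $\|w\|\le1$ and all $t>0$ we have $\Phi_2(\hat x+t(w-4e_o))\le\Phi_2(\hat x)$. This gives $\langle q,w\rangle\le4\mu$, which is the first inequality.

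For $\tau\ge r$ we have $s_\tau(\hat x)\ge\langle p_\alpha,x\rangle+\delta>r+3\delta/4$. So $s_\tau(\hat x)-\tau\ge\delta/4$ on $[r,r+\delta/2]$, and

$$\Phi_2(\hat x)-\Phi_2(\hat x-\tfrac\delta4e_o)\ge\delta^2/8.$$

It follows that $\mu\ge\delta/2-4\eta/\delta\ge\delta/4$.

Finally, $s_\tau(\hat x+\delta e_o)\le s_\tau(x)+2\delta\le\tau$ for $\tau\ge\tau_0+\theta$. Hence $\Phi_2(\hat x+\delta e_o)-\Phi_2(\hat x)\le\delta\theta$, and $\mu\le\theta+\eta/\delta\le2\theta$. This proves (12).

*Step 4: return to the graph.* We have $p+q\in\partial_{2\eta}\Phi(\hat x)$. By (F1) there is $z'\in\Gamma$ with

$$z'-z=(\delta e_\alpha,q)+\xi,\qquad\|\xi\|\le2\sqrt{2\eta}=\delta/128\le\mu/32.$$

Using (12), we obtain

$$\|z'-z\|\le8\delta+4\mu+\mu\le37\mu\le74\theta,$$

$$\langle g,z'-z\rangle\le\delta/8-\mu+8\|\xi\|\le-\mu/4.$$

Since $\theta$ was arbitrary, the lemma follows. □

**Theorem 6.** *For a Banach space $Y$ the following statements are equivalent.*

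1. *Both $Y$ and $Y^*$ are Asplund spaces.*
2. *For every closed convex $C\subset Y$, the set $\operatorname{gph}N(\cdot\,;C)$ is trustworthy.*
3. *For all closed convex sets $C\subset Y$ and $Q\subset Y\times Y^*$, the multifunction*
$$z\mapsto\big(z-\operatorname{gph}N(\cdot\,;C)\big)\times(z-Q)$$
*is metrically regular near every point of its graph at which $\hat c>0$.*

*Proof.* Statements 2 and 3 are equivalent by Theorem 5. If 1 holds, then $Y\times Y^*$ is Asplund and all its closed subsets are trustworthy.

Assume that 1 fails. Up to an isomorphism, $Y=Y_0\times\mathbb R$, where $Y_0$ or $Y_0^*$ is not Asplund. Take $h$, $\Gamma$, $\sigma$ and $\bar z$ from the construction above. Write the points of $\Gamma$ as $z=(v,v^*)$ with $v^*\in\partial h(v)$, and $\bar z=(\bar v,\bar v^*)$.

Put $C:=\operatorname{epi}h$ and $\Omega:=\operatorname{gph}N(\cdot\,;C)$. For $z\in\Gamma$ and $\lambda>0$ let

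$$\zeta(z,\lambda):=\big((v,h(v)),\lambda(v^*,-1)\big)\in\Omega,\qquad\bar\zeta:=\zeta(\bar z,1).$$

Every point of $\Omega$ near $\bar\zeta$ has this form, with $z$ near $\bar z$ and $\lambda$ near $1$. The bounded linear operator

$$R\big((v,t),(w^*,\nu)\big):=(v,w^*+\nu\bar v^*)$$

satisfies $R\zeta(z,\lambda)=(v,\lambda(v^*-\bar v^*))$. For $\zeta=\zeta(z,\lambda)$ it follows that

$$R(\zeta-\bar\zeta)-(z-\bar z)=(0,(\lambda-1)(v^*-\bar v^*))=o(\|\zeta-\bar\zeta\|).$$

By Lemma 5, for every $\alpha>0$ the point $\bar\zeta$ is a local minimizer on $\Omega$ of

$$\sigma(R(\cdot-\bar\zeta))+\alpha\|\cdot-\bar\zeta\|. \tag{13}$$

Let $\zeta=\zeta(z,\lambda)$ be near $\bar\zeta$ and let $g\in\partial\sigma(0)$. Take the points $z'=(w,w^*)$ provided by Lemma 5, and put $\zeta':=\zeta(z',\lambda)$. Since

$$|h(w)-h(v)|\le\max\{\|v^*\|,\|w^*\|\}\,\|w-v\|,$$

we have $\|\zeta'-\zeta\|\le K\|z'-z\|$ with a constant $K$ independent of $\zeta$ and $g$. Moreover, for $\lambda$ close to $1$,

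$$\langle R^*g,\zeta'-\zeta\rangle\le-(c-8|\lambda-1|)\|z'-z\|\le-\frac c{2K}\|\zeta'-\zeta\|.$$

The points $\zeta'\ne\zeta$ come arbitrarily close to $\zeta$. Hence $\|\zeta^*+R^*g\|\ge c/(2K)$ for every $\zeta^*\in\hat N(\zeta;\Omega)$.

Since $\partial(\sigma\circ R)(0)=R^*\partial\sigma(0)$, the conclusion of Lemma 1 fails for (13) when $\alpha$ and $\varepsilon$ are small. Thus $\Omega$ is not trustworthy. □

A nonreflexive Banach lattice contains a copy of $c_0$ or $\ell^1$ [15, Theorem 1.c.5], so it or its dual is not Asplund. For Banach lattices the statements of Theorem 6 are therefore equivalent to reflexivity. In particular, they fail in $c_0$, $\ell^1$, $C[0,1]$, $L^1(0,1)$ and $L^\infty(0,1)$.

For individual sets $C$, Theorem 2 still gives positive results well beyond polyhedra.

**Example 4.** Let $Y$ be any Banach space. Suppose that, near each of its points, the closed convex set $C$ has the form $\Xi^{-1}(K)$, where $\Xi$ is a $C^2$ submersion into some $\mathbb R^k$ and $K$ is closed and convex. Nondegenerate semidefinite constraints are of this type.

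Complete $\Xi$ to a local $C^2$ diffeomorphism $\Psi$ into $Y_1\times\mathbb R^k$, with $Y_1$ a Banach space. The local $C^1$ diffeomorphism

$$(y,y^*)\mapsto(\Psi(y),(\nabla\Psi(y)^*)^{-1}y^*)$$

carries $\operatorname{gph}N(\cdot\,;C)$ onto $(Y_1\times\{0\})\times\operatorname{gph}N(\cdot\,;K)$, up to the order of the coordinates. By Theorems 1 and 2, $\operatorname{gph}N(\cdot\,;C)$ is trustworthy.

## 6 Necessary optimality conditions

We return to problem (1). Let $\bar x$ be feasible, and let $f$ and $F$ be strictly differentiable at $\bar x$. Put

$$\Omega:=\operatorname{gph}S,\qquad\bar z:=(\bar x,-F(\bar x)),\qquad\Lambda(y^*):=(\nabla f(\bar x)+\nabla F(\bar x)^*y^*,\,y^*).$$

A direction $u$ is *critical* if $\nabla f(\bar x)u\le0$ and

$$d:=(u,-\nabla F(\bar x)u)\in T(\bar z;\Omega).$$

As in [10], we write

$$F''(\bar x;u):=\lim_{t\downarrow0,\ u'\to u}\frac{F(\bar x+tu')-F(\bar x)-t\nabla F(\bar x)u'}{t^2/2}$$

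when the limit exists, and likewise for $f$.

**Theorem 7.** *Let $\Omega$ be trustworthy, for instance stratified. Let $\bar x$ be a local minimizer of (1), let $u$ be critical, and let $M$ be metrically subregular in direction $u$ at $(\bar x,0)$.*

1. *There are $t_k\downarrow0$, $d_k\to d$, normals $z_k^*\in\hat N(\bar z+t_kd_k;\Omega)$ and a bounded sequence $(y_k^*)$ in $Y^*$ such that*
$$\|z_k^*+\Lambda(y_k^*)\|\to0.$$
2. *If in addition $f''(\bar x;u)$ and $F''(\bar x;u)$ exist and $\liminf_{t\downarrow0}t^{-2}\mathrm d(\bar z+td,\Omega)<\infty$, then the sequences can be chosen such that also*
$$\liminf_{k\to\infty}\Big(f''(\bar x;u)+\langle y_k^*,F''(\bar x;u)\rangle-\frac2{t_k}\langle z_k^*,d_k-d\rangle\Big)\ge0. \tag{14}$$

*Proof.* Subregularity and the Lipschitz continuity of $f$ near $\bar x$ give $K,\rho,\delta>0$ with

$$f(x)+K\|F(x)+s\|\ge f(\bar x)\qquad\text{for }(x,s)\in\Omega,\ x\in\bar x+V_{\rho,\delta}(u). \tag{15}$$

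1\. For $w=(w_x,w_y)$ put $\sigma(w):=\nabla f(\bar x)w_x+K\|\nabla F(\bar x)w_x+w_y\|$. Then $\partial\sigma(0)=\Lambda(K\mathscr B_{Y^*})$. The sets $\Omega_t:=t^{-1}(\Omega-\bar z)$ are trustworthy. By (15), for some $r>0$,

$$\liminf_{t\downarrow0}\ \inf\{\sigma(w)\mid w\in\Omega_t\cap B(d,r)\}\ge0.$$

Choose $t_k\downarrow0$ and $\tilde d_k\in\Omega_{t_k}$ with $\tilde d_k\to d$. Then $\sigma(\tilde d_k)\to\nabla f(\bar x)u\le0$, and so $\nabla f(\bar x)u=0$. Moreover, $\tilde d_k$ minimizes $\sigma$ on $\Omega_{t_k}\cap B(d,r)$ up to an error tending to zero. Ekeland's principle and Lemma 1 now give the sequences.

2\. Put $\Omega_t':=2t^{-2}(\Omega-\bar z-td)$ and

$$\psi(w):=\nabla f(\bar x)w_x+f''(\bar x;u)+K\|\nabla F(\bar x)w_x+w_y+F''(\bar x;u)\|.$$

By assumption there is a sequence $t_k\downarrow0$ such that all the sets $\Omega_{t_k}'$ meet a fixed ball. For large $R$ the number

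$$m(R):=\liminf_{k\to\infty}\ \inf\{\psi(w)\mid w\in\Omega_{t_k}'\cap B(0,R)\}$$

is therefore finite. Inserting $(x,s)=\bar z+td+\frac{t^2}2w$ into (15) and expanding shows that $m(R)\ge0$. Let $m:=\inf_Rm(R)\ge0$.

Given $\eta\in(0,1)$, choose $R\ge1$ with $m(R)<m+\eta$. For infinitely many $k$ there is $w_0\in\Omega_{t_k}'\cap B(0,R)$ with $\psi(w_0)<m+\eta$, while $\psi>m-\eta$ on $\Omega'_{t_k}\cap B(0,3R)$. Fix such a $k$ with $t_kR\le\eta$.

Ekeland's principle gives $w_1\in\Omega'_{t_k}\cap B(0,2R)$ which locally minimizes $\psi+(2\eta/R)\|\cdot-w_1\|$ on $\Omega_{t_k}'$. By Lemma 1 with $\varepsilon=\eta/R$, there are $w\in\Omega_{t_k}'\cap B(w_1,\varepsilon)$, $z^*\in\hat N(w;\Omega_{t_k}')$ and $g\in\partial_\varepsilon\psi(w_1)$ with $\|z^*+g\|\le3\eta/R$.

The form of $\psi$ implies that $g=\Lambda(y^*)$ with $\|y^*\|\le K$ and

$$f''(\bar x;u)+\langle y^*,F''(\bar x;u)\rangle+\langle g,w_1\rangle\ge\psi(w_1)-\varepsilon\ge-2\eta.$$

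Let $L$ be a Lipschitz constant of $\psi$. Since $\|w\|\le3R$, we obtain

$$f''(\bar x;u)+\langle y^*,F''(\bar x;u)\rangle-\langle z^*,w\rangle\ge-(11+L)\eta.$$

Put $d_k:=d+t_kw/2$. Then $\|d_k-d\|\le2\eta$ and $z^*\in\hat N(\bar z+t_kd_k;\Omega)$. Letting $\eta\downarrow0$ completes the proof. □

If $y^*$ is a weak\* cluster point of $(y_k^*)$, then $-\Lambda(y^*)$ is a weak\* cluster point of $(z_k^*)$. So the first part of Theorem 7 is an extended M-stationarity condition in the sense of [9, 10], with cluster points in place of sequential limits.

The last term in (14) accounts for the curvature of $\Omega$. If $\Omega$ is convex, then $\frac2{t_k}\langle z_k^*,d_k-d\rangle$ is the supremum of $z_k^*$ over $\Omega_{t_k}'$. Hence (14) implies

$$f''(\bar x;u)+\langle y^*,F''(\bar x;u)\rangle\ge\langle-\Lambda(y^*),w\rangle$$

for all $w$ in the inner second-order tangent set to $\Omega$ at $\bar z$ in direction $d$. This is a condition of the type obtained in [5]. Finite dimensional conditions with curvature terms for nonconvex sets can be found in [3, 11].

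If $S$ is generalized polyhedral, the assumption on $\mathrm d(\bar z+td,\Omega)$ holds automatically. Along a subsequence, the points $\bar z+t_kd_k$ lie in one component and have the same weak\* closed Fréchet normal cone. That component also contains $\bar z+t_kd$ for large $k$, so $\langle z_k^*,d_k-d\rangle\ge0$. A cluster point $y^*$ of this subsequence then makes $-\Lambda(y^*)$ a limiting normal to $\Omega$ in direction $d$, and it satisfies

$$f''(\bar x;u)+\langle y^*,F''(\bar x;u)\rangle\ge0.$$

This recovers the normal form of [10, Theorem 7], expressed in terms of $S$.
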